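# Rare Experts and Informative Missingness: Limits of Concordance-Based Label Specification in Crowdsourcing

Claude

*Autonomous unpublished manuscript*

## Abstract

Concordance-based crowdsourcing names each task cluster after the label preferred by its most confident workers, however few they are. We determine the cost of this principle when a fraction $\varepsilon$ of the workers are experts, the others are heterogeneous, and each worker is offered at most $\ell$ tasks. We use a multicategory latent factor model with known task clusters and bounded log-odds, in which the tasks of a cluster differ by a scalar easiness ranging over a known interval. The log-odds of experts are at least $R>1$ times the bound for other workers. Put $M=\log(1/\varepsilon)/\operatorname{arccosh}R$.

Suppose that workers may skip tasks, at an arbitrarily small fixed rate, in a way that depends on their latent factors and on the tasks offered. Then the least workload that identifies the labels is $\lceil\log_2M+o(1)\rceil$. If $2^\ell\ge(1+\eta)M$ for a fixed $\eta>0$ and $\ell=o(M)$, the minimax number of workers is $\exp\{(2+o(1))M\log(M/\ell)\}$ when easiness is known, and the exponent has the same order when it is hidden. In contrast, without skipping, binary labels can be recovered from five labels per worker and a number of workers polynomial in $1/\varepsilon$.

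**Key words:** Chebyshev polynomial; Exponential sum; Label aggregation; Minimax lower bound; Missing not at random.

## 1 Introduction

Crowdsourcing replaces a few expensive annotators with many workers of unknown quality, each of whom may label only a handful of tasks. Agreement among these workers can reveal which tasks belong together. However, it cannot reveal the true label of each cluster, since renaming the clusters leaves the likelihood unchanged. This step, called label specification, needs an assumption about whom to trust.

The usual assumption for the model of Dawid and Skene [7] is that the crowd is right on average [10, 21]. Another is that one reliable worker is known [11]. Xu, Yuan, Wang and Qu [20] propose a third. They embed tasks and workers in a latent space, extending the binary model of Whitehill et al. [18], and trust the worker subgroup that is most concordant with each task cluster. This rule ignores the size of the subgroup, so a few experts can overrule a large crowd. Their theory does not quantify the cost of the experts being rare, and their discussion leaves informative missingness as an open direction.

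Both questions concern a small part of an unknown mixing distribution. For the Rasch model, a test with $\ell$ items identifies only $\ell$ moment functionals of the ability distribution [16]. Minimax rates for threshold functionals of binomial mixtures are studied in [22]. Brennan et al. [2] and Lee and Valiant [15] estimate the fraction of a population above a threshold, and Cai and Wu [4] treat sparse mixtures with a known null distribution. In these works, the units sampled are representative of the population. In econometrics, Fox et al. [8] show that continuously varying covariates identify the whole mixing distribution of a logit model, provided they are independent of the random coefficients. Without independence, Davezies et al. [6] use moment problems and Chebyshev polynomials to bound average effects. To our knowledge, the workload and crowd size needed to specify labels through rare experts have not been determined.

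In this paper, we determine both for a submodel of [20] in which tasks vary along the direction of their cluster centroid. There are two main findings.

First, under informative missingness the least sufficient workload is doubly logarithmic in $1/\varepsilon$, and we locate it up to rounding. We also obtain the trade-off between workload and crowd size, with its leading constant when task easiness is known. In particular, a crowd of size polynomial in $1/\varepsilon$ needs a workload of order $\log(1/\varepsilon)$. The lower bounds hold for all procedures, including those that choose each worker's tasks from earlier answers.

Second, these costs can disappear when nobody skips. For binary tasks whose easiness fills an interval, a polynomial crowd with five labels per worker suffices. Thus an arbitrarily small fixed skipping rate changes the crowd size from polynomial to superpolynomial. Task heterogeneity is also essential. If easiness takes finitely many known values, spanning a space of dimension $\nu$ over the rationals, then the least sufficient workload without skipping has order $\{\log(1/\varepsilon)\}^{1/\nu}$.

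Our proofs build on several known ideas. These are conditional logit comparisons [5], moment matching and Chebyshev estimators [3, 19], and midpoint constructions from ordinal embedding [1]. We compare exponential sums with polynomials through the Harish-Chandra–Itzykson–Zuber formula [12, 13], which Khare and Tao [14] used to bound generalized Vandermonde determinants.

Section 2 reviews the latent factor model. Section 3 formulates the problem and constructs a statistic that tolerates informative missingness, and Section 4 turns it into an algorithm. Section 5 states the theorems, and Section 6 discusses their scope. All proofs are in the Supplementary Materials.

## 2 Background and Notations

Let $r_{ij}\in\{0,\dots,C-1\}$ be the label that worker $j$ gives to task $i$. In the model of [20], the labels are independent given the latent factors, and
$$
P(r_{ij}=c)\ \propto\ \exp\big(\mathbf a_i'\mathbf O^{(V_j)}_c\mathbf b_j\big). \tag{1}
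$$
Here $\mathbf a_i,\mathbf b_j\in\mathbb R^k$, $V_j$ is the subgroup of worker $j$, and the matrices $\mathbf O_c^{(V_j)}$ are orthogonal with $\mathbf O_0^{(V_j)}=\mathbf I$. The exponent in (1) is called the concordance. Task $i$ lies in a cluster $U_i\in\{0,\dots,C-1\}$, and its true label is $z_{U_i}$ for an unknown permutation $z$. Assumption 1 of [20] says that maximizing the concordance of centroids, over worker subgroups and labels, returns $z_u$ for each cluster $u$.

We write $T_d$ for the Chebyshev polynomial of degree $d$, and $t_j=\cos(j\pi/d)$, $0\le j\le d$, for its extremal points. Let $L_0,\dots,L_d$ be the Lagrange polynomials of these points. For $R>1$, the sign of $L_j(R)$ is $(-1)^j=T_d(t_j)$. Hence
$$
\sum_{j=0}^d|L_j(R)|=T_d(R)=\cosh(d\operatorname{arccosh}R). \tag{2}
$$

## 3 Methodology

### 3.1 Model Framework

We study the second stage of [20], so the clusters $U_i$ are given and the target is $z$. We take $\mathbf a_i=s_i\boldsymbol\alpha_{U_i}$, where $s_i\in(0,1]$ is the *easiness* of task $i$. A worker is then described by the array $\theta_j(u,c)=\boldsymbol\alpha_u'\mathbf O_c^{(V_j)}\mathbf b_j$, and
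$$
P(r_{ij}=c\mid\theta_j)\ \propto\ \exp\{s_i\theta_j(U_i,c)\}.
$$
The arrays $\theta_j$ are drawn independently from an unknown distribution $\Pi$, called the crowd. The dimension $k$, the subgroups and the rotations are unrestricted. Fix constants $1<R\le B$.

**Assumption 1 (rare experts).** For each cluster $u$, almost every worker is of one of two kinds.

- An *ordinary worker* has $|\theta(u,c)-\theta(u,c')|\le1$ for all $c,c'$.
- An *expert* has $R\le\theta(u,z_u)-\theta(u,c)\le B$ for all $c\ne z_u$.

The experts for $u$ have probability at least $\varepsilon$.

This version of the concordance assumption is stated through differences of concordances, because only differences enter (1). Different clusters may have different experts, and the ordinary workers may favor a wrong label.

Workers arrive one at a time. Each is offered a list $S$ of at most $\ell$ distinct tasks, which may depend on earlier answers and on external randomness. We call $\ell$ the *workload*.

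**Assumption 2 (missingness of level $\gamma$).** The worker answers a random subset of $S$. Its law may depend on $\theta$ and on the tasks in $S$. Given these, the subset is independent of the labels. The probability $e(S,\theta)$ of answering the whole list is at least $(1-\gamma)^{|S|}$.

Here $\gamma\in[0,1)$, and $\gamma=0$ means that nobody skips. Missingness of this kind is often called latent ignorable [9].

**Assumption 3 (dispersed tasks).** Each cluster has an unlimited supply of tasks. Their easiness values are independent draws from a density that is supported on $J=[s_-,s_+]$ and is at least $f_0>0$ there, where $0<s_-<s_+\le1$.

A model is *admissible* if it satisfies Assumptions 1 and 2. Let $n^*(\varepsilon,\ell)$ be the least number of workers with which some procedure that knows the $s_i$ finds $z$ with probability at least $3/4$ in every admissible model. Define $n^\circ(\varepsilon,\ell)\ge n^*(\varepsilon,\ell)$ in the same way when the $s_i$ and their density are hidden. Either number is infinite if no such procedure exists.

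Procedures know $\varepsilon$ and the constants $C,R,B,\gamma,J,f_0$. These constants stay fixed as $\varepsilon\to0$, and implied constants may depend on them. Throughout,
$$
M=\frac{\log(1/\varepsilon)}{\operatorname{arccosh}R}.
$$

### 3.2 Chebyshev Contrasts

Under Assumption 2, different lists are completed by different populations. We therefore compare response patterns within a single list. Fix a cluster $u$, two labels $c\neq c'$, and a list $S$ from that cluster. For $I\subseteq S$, let $E_I$ be the event that the worker completes $S$, answering $c$ on $I$ and $c'$ elsewhere. Put $b=\theta(u,c)-\theta(u,c')$. Then
$$
P(E_I\mid\theta)=W(\theta)\exp\Big(b\sum_{i\in I}s_i\Big),\qquad
\Big(\frac{1-\gamma}{Ce^B}\Big)^{|S|}\le W(\theta)\le1, \tag{3}
$$
where $W(\theta)=P(E_\emptyset\mid\theta)$. The missingness enters only through this positive factor. The following lemma shows that combinations of the exponentials in (3) behave like polynomials.

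**Lemma 1.** *Let $d\ge1$ and $0\le\lambda_0<\dots<\lambda_d\le\Lambda$, and let $\mathcal E$ be the span of the functions $e^{\lambda_ib}$.*

*(i) For every real polynomial $P$ of degree $d$ with distinct real zeros, there is a probability measure $\mu$ on $[0,\Lambda]$ such that $Ph\in\mathcal E$, where $h(b)=\int e^{by}\,d\mu(y)$.*

*(ii) For $P=T_d$, write $T_d(b)h(b)=\sum_ig_ie^{\lambda_ib}$. If consecutive $\lambda_i$ differ by at least $\delta$, then $\max_i|g_i|\le e^{2\Lambda}(6e/\delta)^d$.*

*(iii) There are weights $w_j$ with $f(R)=\sum_jw_jf(t_j)$ for all $f\in\mathcal E$, and $\sum_j|w_j|\le e^{(R+1)\Lambda}T_d(R)$.*

Let $d$ be the least odd integer such that
$$
\varepsilon T_d(R)\ge2\Big(\frac{Ce^{2B+1}}{1-\gamma}\Big)^{\ell}. \tag{4}
$$
By (2), $M\le d\le M+O(\ell)$. Suppose that $S$ has subsets $I_0,\dots,I_d$ with distinct easiness sums $\lambda_0<\dots<\lambda_d$. Take the $g_i$ from Lemma 1 with $\Lambda=\ell$, and define the *contrast*
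$$
Y=\sum_{i=0}^dg_i\mathbf 1(E_{I_i}),\qquad G=\max_i|g_i|. \tag{5}
$$

**Lemma 2.** *In every admissible model, $EY\ge1$ if $z_u=c$, and $EY\le-1$ if $z_u=c'$. If the $g_i$ are computed from nominal easiness values within $1/(2B\ell G)$ of the actual ones, the same holds with $1/2$ in place of $1$.*

A list of $\ell$ tasks can have $2^\ell$ distinct subset sums, and the contrast needs about $M$ of them. This is the source of the threshold $\log_2M$.

## 4 Algorithm and Implementation

The size of the contrast is controlled by the gaps between the subset sums, so we choose a list that makes these gaps large. Let $a=\min(s_-,s_+-s_-)$. For $0\le p\le\ell$, consider the nominal easiness values
$$
s_-+a2^{-1},\ \dots,\ s_-+a2^{-p},\quad\text{and }\ell-p\text{ copies of }s_-. \tag{6}
$$
A subset $I$ has sum $|I|s_-+a\,i\,2^{-p}$, where the integer $0\le i<2^p$ records which of the first $p$ values are used. Since $a\le s_-$, there are $(\ell-p+1)2^p$ distinct sums, with gaps of at least $a2^{-p}$.

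When easiness is hidden, tasks close to (6) must be found from the answers. This is possible without knowing the crowd or the missingness mechanism.

**Lemma 3.** *Let Assumptions 1–3 hold, let $0<\omega\le\varepsilon$, and take the dyadic grid of $J$ whose mesh lies in $(\omega/2,\omega]$. Using $O(\omega^{-33})$ workers and workload five, one can select in each cluster a distinct task for each grid point, whose easiness is within $\omega/4$ of that point. The failure probability tends to zero as $\varepsilon\to0$, uniformly over admissible models.*

**Algorithm 1 (label specification by contrasts).**

- **Step 1.** Compute $d$ from (4). Take the least $p\le\ell$ with $(\ell-p+1)2^p\ge d+1$, and compute the $g_i$ for $d+1$ distinct subset sums of (6).
- **Step 2.** In each cluster, choose $\ell$ distinct tasks within $1/(2B\ell G)$ of the values (6). Use Lemma 3 if easiness is hidden.
- **Step 3.** For each cluster and each pair $c<c'$, offer this list to $\lceil16C^3G^2\rceil$ new workers. Declare $c$ the winner if their contrasts have a positive sum, and $c'$ otherwise.
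- **Step 4.** Give each cluster the label that wins all of its comparisons, or an arbitrary label if none does.

The algorithm neither estimates worker factors nor decides who the experts are.

## 5 Theory

We begin with the lower bounds, which do not require Assumption 3.

**Theorem 1.** *Fix $\gamma,\eta\in(0,1)$, and let $\varepsilon$ be sufficiently small. The following hold for every collection of tasks with easiness in $(0,1]$.*

*(a) If $2^\ell\le(1-\eta)M$, then $n^*(\varepsilon,\ell)=\infty$. More precisely, there are $C$ admissible models, any two of which disagree on the label of every cluster, that give the same law of the data under every procedure. In these models experts answer every task, and other workers complete their lists with probability at least $1-\varepsilon^{\eta/2}$.*

*(b) If $1\le\ell\le M$, then*
$$
\log n^*(\varepsilon,\ell)\ge2M\log(M/\ell)-O(M).
$$
*This holds even when tasks are skipped independently given $\theta$, by a mechanism known to the procedure.*

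**Remark 1.** The models in Theorem 1 have the form (1) with $k=C$ and two worker subgroups, and they satisfy the original concordance assumption of [20].

**Remark 2.** For $C=2$ and $\gamma$ close enough to one, a simple mechanism gives part (b). A worker with log-odds $s_ib$ on task $i$ answers it with probability $\cosh(s_ib/2)/\{2\cosh(R/2)\}$. More confident workers then label more tasks, which is the situation raised in the discussion of [20].

Next, we show that Algorithm 1 matches these bounds.

**Theorem 2.** *Let Assumptions 1–3 hold, and fix $\eta>0$. If $\log_2\{(1+\eta)M\}\le\ell\le M$, then*
$$
\log n^*(\varepsilon,\ell)\le(2+o(1))M\log(M/\ell)+O(M),
$$
$$
\log n^\circ(\varepsilon,\ell)=O\{M\log(M/\ell)+M\}.
$$

**Corollary 1.** *Let Assumptions 1–3 hold with a fixed $\gamma\in(0,1)$.*

*(i) Whether easiness is known or hidden, the least workload for which finitely many workers suffice is*
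$$
\big\lceil\log_2\log(1/\varepsilon)-\log_2\operatorname{arccosh}R+o(1)\big\rceil.
$$

*(ii) If $2^\ell\ge(1+\eta)M$ for a fixed $\eta>0$ and $\ell=o(M)$, then $\log n^*=(2+o(1))M\log(M/\ell)$, and $\log n^\circ$ has the same order.*

*(iii) Each of $n^*$ and $n^\circ$ is bounded by a polynomial in $1/\varepsilon$ if and only if $\liminf\ell/\log(1/\varepsilon)>0$.*

The leading terms do not depend on $C$ or on $\gamma>0$. The next theorem shows that the behavior changes at $\gamma=0$.

**Theorem 3.** *Let Assumptions 1–3 hold with $\gamma=0$ and $C=2$. There is a constant $K$ such that $n^*(\varepsilon,1)\le\varepsilon^{-K}$ and $n^\circ(\varepsilon,5)\le\varepsilon^{-K}$ for all sufficiently small $\varepsilon$.*

**Remark 3.** When $k$ is fixed and there are at most as many tasks as workers, the sufficient condition in Remark 4 of [20] amounts to $O(\log n)$ labels per worker. Suppose that $\varepsilon=n^{-\beta}$. For every $\beta\in(0,1)$, Theorem 1(b) shows that no extension of their method to informative missingness can succeed with workload $o(\log n)$. For small $\beta$, Theorem 3 shows that the label specification step does not need the logarithm if the tasks are binary and dispersed and nobody skips.

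Finally, we consider tasks that fall into finitely many exactly homogeneous groups, the kind of structure that a grouping penalty encourages. A bounded workload then fails even without skipping.

**Theorem 4.** *Let Assumption 1 hold and $\gamma=0$. Suppose that easiness takes finitely many fixed, known values, with an unlimited supply of tasks at each value in each cluster. Let $\nu$ be the dimension of the span of these values over $\mathbb Q$. Then the least $\ell$ with $n^*(\varepsilon,\ell)<\infty$ has order $\{\log(1/\varepsilon)\}^{1/\nu}$, with constants that may depend on the values.*

## 6 Discussion

The concordance assumption allows an arbitrarily small group of experts to determine the labels. Its cost depends on whether answers to different lists can be pooled. Without skipping, all lists are answered by the same population, and for binary labels the variation among tasks can replace a long list. With informative skipping, pooling gives no gain to leading order, since one repeated list per cluster attains the lower bound when easiness is known.

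Our upper bounds require known clusters, tasks that vary along their centroid direction, and the margin in Assumption 1. Several questions remain open. We have not found the leading constant for hidden easiness, and Theorem 3 covers only two categories. Theorem 1(a) uses workers who accept or refuse a list as a whole, so the identification threshold under independent skipping may be smaller, although Theorem 1(b) still applies there.

## Supplementary Materials

### S.1 Proof of Lemma 1

(i) Let $V$ denote the Vandermonde product, and let $dQ$ be the Haar probability measure on the unitary group of order $d+1$. The formula of [12, 13] states that, for real $x_0,\dots,x_d$,
$$
\det\big[e^{\lambda_ix_j}\big]_{i,j=0}^d=\frac{V(\lambda)V(x)}{1!\,2!\cdots d!}\int\exp\Big(\sum_{j=0}^dx_jH_{jj}\Big)dQ,\qquad H=Q\operatorname{diag}(\lambda)Q^*.
$$
Take $x_0=b$, and let $x_1,\dots,x_d$ be the zeros of $P$. The left side belongs to $\mathcal E$, and $V(x)$ is a nonzero constant times $P(b)$. Since $H_{00}\in[0,\Lambda]$, the integral is a positive constant times $\int e^{by}d\mu(y)$ for a probability measure $\mu$ on $[0,\Lambda]$.

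(ii) Put $f=T_dh$. On the complex unit circle, $|T_d|\le3^d$ and $|h|\le e^\Lambda$. Cauchy's estimate gives $|f^{(j)}(0)|\le d^j3^de^\Lambda$ for $0\le j\le d$. Therefore
$$
|g_i|\prod_{j\ne i}|\lambda_i-\lambda_j|=\Big|\Big\{\prod_{j\ne i}(\partial_b-\lambda_j)f\Big\}(0)\Big|\le3^de^\Lambda(d+\Lambda)^d\le(3d)^de^{2\Lambda}.
$$
The product on the left is at least $\delta^d\,i!\,(d-i)!\ge(\delta d/2e)^d$, which gives the bound.

(iii) Apply (i) to each $L_j$, obtaining $h_j$, and set $f_j=L_jh_j/h_j(t_j)\in\mathcal E$. Then $f_j(t_i)=\mathbf 1(i=j)$. Thus the $f_j$ form a basis of $\mathcal E$, and we may take $w_j=f_j(R)$. The bound follows from $h_j(R)\le e^{(R+1)\Lambda}h_j(t_j)$ and (2). ∎

### S.2 Proof of Lemma 2

By (3), $E(Y\mid\theta)=W(\theta)T_d(b)h(b)$. For an ordinary worker, this is at most $e^\ell$ in absolute value.

Suppose that $z_u\in\{c,c'\}$. An expert has $R\le|b|\le B$, with $b>0$ exactly when $z_u=c$. Since $d$ is odd and $h(b)\ge e^{-B\ell}$, the conditional mean has the sign of $b$. Its absolute value is at least
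$$
\{(1-\gamma)/(Ce^{2B})\}^\ell\,T_d(R)\ge2e^\ell/\varepsilon
$$
by (4). Averaging over $\Pi$ proves the first claim.

The derivative of each log label probability with respect to $s_i$ is at most $B$ in absolute value. Changing every $s_i$ by at most $\xi$ therefore changes the joint law of the labels by at most $B\ell\xi$ in $L^1$. Keep the actual completion probability $e(S,\theta)$ in both calculations. Then $EY$ changes by at most $GB\ell\xi$, which proves the second claim. ∎

### S.3 Proof of Lemma 3

Fix a cluster $u$. Put $\tau=\omega^3$, and take $m=\lceil\tau^{-2}\rceil$ of its tasks. By a Chernoff bound over $O(1/\tau)$ cells, with probability tending to one every subinterval of $J$ of length $\tau$ contains at least four of their easiness values.

*Comparisons.* Let $I_+$ and $I_-$ be disjoint sets of tasks, both of size one or both of size two. Put $\Delta=\sum_{I_+}s_i-\sum_{I_-}s_i$. Add one further task $o$ to form a list of at most five tasks. With the events of Section 3.2 for each pair $c<c'$, define
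$$
X=\sum_{c<c'}\big\{\mathbf 1(E_{I_+\cup\{o\}})-\mathbf 1(E_{I_+})-\mathbf 1(E_{I_-\cup\{o\}})+\mathbf 1(E_{I_-})\big\}.
$$
These events are disjoint, so $|X|\le1$. By (3), the pair $(c,c')$ contributes
$$
P(E_{I_-}\mid\theta)\,(e^{b\Delta}-1)(e^{bs_o}-1)
$$
to $E(X\mid\theta)$. Each such term is zero or has the sign of $\Delta$, and is $O(|\Delta|)$. For an expert and a pair containing $z_u$, its absolute value is at least a constant times $|\Delta|$. Hence $EX=\kappa\Delta$ with $\varepsilon/K\le\kappa\le K$, for a constant $K\ge1$.

Offer each of these $O(m^4)$ lists to $\lceil\tau^{-3}\rceil$ workers, which uses $O(\omega^{-33})$ workers in all. By Hoeffding's inequality, with probability tending to one every sample mean $\bar X$ is within $\tau$ of its expectation. Call a comparison a *tie* if $|\bar X|\le(2K+1)\tau$, and put $\tau'=K(2K+2)\tau/\varepsilon=O(\omega^2)$. Then:

- if $|\Delta|\le2\tau$, the comparison is a tie;
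- if it is a tie, then $|\Delta|\le\tau'$;
- if it is not a tie, then $\bar X$ has the sign of $\Delta$.

*Bisection.* Choose a task that is never declared to have larger easiness than another single task. The task of least easiness qualifies, and any task that qualifies is within $2\tau'$ of $s_-$. Choose a task for $s_+$ symmetrically.

Suppose that distinct tasks $i,i'$ represent adjacent points of a dyadic grid. Choose two other tasks $j,j'$ for which both $s_j-s_{j'}$ and $s_j+s_{j'}-s_i-s_{i'}$ are ties. They exist, because an interval of length $\tau$ containing $(s_i+s_{i'})/2$ holds at least four tasks. Any such choice satisfies $|s_j-(s_i+s_{i'})/2|\le\tau'$, and we let $j$ represent the midpoint.

After $N$ rounds every error is at most $(N+2)\tau'$. The required grid is reached with $N=O(\log(1/\omega))$, so all errors are below $\omega/4$ for small $\varepsilon$. This is less than half the mesh, so the representatives remain distinct in every round. ∎

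### S.4 Proof of Theorem 1

Take $k=C$, and read all indices modulo $C$. Let $\boldsymbol\alpha_u=\mathbf e_u$ be the standard basis, and let $\mathbf O_c\mathbf e_u=\mathbf e_{u+c}$ for all workers. A worker of *type* $(v,t)$ has $\mathbf b=t\mathbf e_{-v}$, so that
$$
\theta(u,c)=t\,\mathbf 1(c=u+v).
$$
Model $v$ will have $z_u=u+v$. Every type with $|t|\le1$ is ordinary, and type $(v,R)$ is an expert for every cluster in model $v$. Any centroid of ordinary workers has concordance at most $1$ with $\boldsymbol\alpha_u$, while these experts have concordance $R$ at the true label and $0$ at the others. This verifies Remark 1.

Given $d$, let $\Pi_*$ be the law of the type $(v,t_j)$ when $v$ and $j$ are independent and uniform.

**Part (a).** Put $d=2^\ell-1$. Since $d$ is odd, no $t_j$ is zero, so the $C(d+1)$ types are distinct. For a list $S$ and a worker of type $(v,t)$, the probability of a label vector $x$ before any skipping is
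$$
F_x(t)=\frac{e^{t\lambda(x)}}{Z_S(t)},\qquad \lambda(x)=\sum_{i\in S}s_i\mathbf 1(x_i=U_i+v),\qquad Z_S(t)=\prod_{i\in S}(e^{s_it}+C-1).
$$
The numbers $\lambda(x)$ are subset sums, so they take at most $d+1$ values in $[0,\ell]$. Add further values if needed, and apply Lemma 1(iii). With $w_j^S=w_jZ_S(t_j)/Z_S(R)$, and since $Z_S$ is increasing, we obtain
$$
F_x(R)=\sum_jw_j^SF_x(t_j)\ \text{ for all }x,\qquad|w_j^S|\le e^{(R+1)\ell}T_d(R). \tag{7}
$$

In model $v$, let the crowd be $(1-\varepsilon)\Pi_*+\varepsilon\delta_{(v,R)}$. Each ordinary type has mass $q=(1-\varepsilon)/\{C(d+1)\}$. Put $\xi=\varepsilon e^{(R+1)\ell}T_d(R)/q$. Each worker answers either the whole list or nothing, and the completion probability is

- $1$ for the experts,
- $1-\xi-\varepsilon w_j^S/q$ for type $(v,t_j)$,
- $1-\xi$ for type $(v',t_j)$ with $v'\ne v$.

These numbers lie in $[1-2\xi,1]$. Since $2^\ell\le(1-\eta)M$, we have $\varepsilon T_d(R)\le\varepsilon^\eta$, and $e^{(R+1)\ell}/q$ is bounded by a polynomial in $M$. Thus $2\xi\le\varepsilon^{\eta/2}\le\gamma$ for small $\varepsilon$, and the model is admissible.

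By (7), the contribution of the experts cancels against the terms containing $w_j^S$. The probability of receiving $x$ is therefore $(1-\xi)(1-\varepsilon)$ times its probability under $\Pi_*$ without skipping. This does not depend on $v$, so neither does the probability of a refusal. The argument applies to every list. By induction on the workers, all $C$ models give the same law of the data.

**Part (b).** Let $d$ be the largest integer with $C(d+1)\varepsilon T_d(R)\le1$. Then $d=M-O(\log M)$. If $d<2R\ell$, then $M\log(M/\ell)=O(M)$ and there is nothing to prove. Assume that $d\ge2R\ell$, and define
$$
\Pi_v=\Pi_*+\varepsilon\Big\{\delta_{(v,R)}-\sum_jL_j(R)\,\delta_{(v,t_j)}\Big\}. \tag{8}
$$
This is a probability measure, by (2) and $\sum_jL_j(R)=1$.

We choose a skipping mechanism that cancels the denominator of the label probabilities. The functions $t\mapsto(1-3\gamma/4)/(e^{st}+C-1)$, $s\in(0,1]$, are uniformly bounded and uniformly Lipschitz on $[-1,R]$. Their Bernstein polynomials $p_s$ of a sufficiently large fixed degree have uniformly bounded coefficients, and satisfy
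$$
1-\gamma\le(e^{st}+C-1)p_s(t)\le1-\gamma/2,\qquad-1\le t\le R.
$$
In all the models, let a worker of any type $(v',t)$ answer each task of easiness $s$ independently with this probability. Assumption 2 holds. Each possible outcome of a single task has probability
$$
p_s(t)e^{st},\qquad p_s(t),\qquad\text{or}\qquad1-(e^{st}+C-1)p_s(t).
$$

Fix a list and $v$. Let $F_x(t)$ now be the probability of an outcome vector $x$, with skips included, for type $(v,t)$. It is an entire function. For a constant $K$,
$$
|F_x(t)|\le e^{K\ell(1+|t|)}\ \text{ on }\mathbb C,\qquad F_x(t)\ge e^{-K\ell}\ \text{ on }[-1,R]. \tag{9}
$$
The mechanism in Remark 2 also satisfies (9), which is all that we use below.

Apply Cauchy's estimate on the circle of radius $d/\ell\ge2R$. On $[-R,R]$, the function $F_x$ differs from its Taylor polynomial of degree $d$ by at most
$$
\zeta=e^{K(\ell+d)}(R\ell/d)^d.
$$
Let $P_v$ and $P_*$ be the outcome laws under $\Pi_v$ and $\Pi_*$. The signed measure in braces in (8) annihilates polynomials in $t$ of degree at most $d$. Hence
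$$
|P_v(x)-P_*(x)|\le\varepsilon\{1+T_d(R)\}\zeta\le\zeta.
$$
There are at most $(C+1)^\ell$ outcomes, and $P_*(x)\ge e^{-K\ell}$. So for every list,
$$
\chi^2(P_v\|P_*)\le\bar\chi:=(C+1)^\ell e^{K\ell}\zeta^2=\exp\{-2M\log(M/\ell)+O(M)\}.
$$

Relative entropy is at most $\chi^2$. By the chain rule and Pinsker's inequality, the law of the data from $n$ workers in model $v$ is within total variation distance $(n\bar\chi/2)^{1/2}$ of its law under $\Pi_*$. This holds for adaptively chosen lists. The success probability of any procedure, averaged over $v$, is therefore at most $1/C+(n\bar\chi/2)^{1/2}$. It can reach $3/4$ only if $n\ge1/(8\bar\chi)$. ∎

### S.5 Proofs of Theorem 2 and Corollary 1

Since $2^\ell\ge(1+\eta)M$ and $d\le M+O(\ell)$, we have $2^\ell\ge d+1$ for small $\varepsilon$. Thus the integer $p$ in Step 1 exists.

If $p\ge1$, its minimality gives $(\ell-p+2)2^{p-1}\le d$. Hence $2^p\le d$ in all cases. If $\ell\ge2\log_2d$, then $p\le\ell/2$, and so $2^p\le4d/\ell$. If $\ell<2\log_2d$, then $\log d=(1+o(1))\log(d/\ell)$. In both cases, Lemma 1(ii) with $\delta=a2^{-p}$ gives
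$$
\log G\le(1+o(1))\,d\log(d/\ell)+O(d)=(1+o(1))M\log(M/\ell)+O(M).
$$
Here we used $d=M+O(\ell)$ and $\ell\log(M/\ell)\le M$. Also $G\ge1$, by Lemma 2.

If easiness is known, Step 2 is almost surely possible and uses no workers. Step 3 makes at most $C^3/2$ comparisons. By Lemma 2 and Chebyshev's inequality, each comparison involving the true label fails with probability at most $1/(4C^3)$. The algorithm therefore succeeds with probability at least $7/8$, using $O(G^2)$ workers.

If easiness is hidden, apply Lemma 3 with $\omega=\varepsilon/\{2B\ell(\ell+1)G\}$, noting that $\ell\ge5$ for small $\varepsilon$. Match the values (6) to distinct grid points within distance $\ell\omega$. The selected tasks are within $(\ell+1)\omega$ of their nominal values, as Step 2 requires. This costs $O(\omega^{-33})$ further workers and adds $o(1)$ to the error probability. Theorem 2 follows.

Corollary 1 follows from Theorems 1 and 2, because $\eta$ is arbitrary, $n^*\le n^\circ$, and both numbers are nonincreasing in $\ell$. ∎

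### S.6 Proof of Theorem 3

We make the moment argument of Fox et al. [8] quantitative. Fix a cluster $u$, and put $b=\theta(u,1)-\theta(u,0)$. On a task of easiness $s$, the mean of $2r_{ij}-1$ is
$$
\Phi_\Pi(s)=E_\Pi\tanh(sb/2).
$$
This function is holomorphic and bounded by $1$ on the strip $|\operatorname{Im}s|<\pi/(2B)$.

Let $d$ be the least odd integer with $\varepsilon R^d\ge2$. Then $E_\Pi b^d\ge1$ if $z_u=1$, and $E_\Pi b^d\le-1$ if $z_u=0$. The expansion
$$
\tanh(x/2)=\sum_{j\ge1}\frac{4x}{(2j-1)^2\pi^2+x^2}
$$
shows that the coefficient of $x^d$ in $\tanh(x/2)$ has absolute value at least $\pi^{-d}$.

Let $\Pi$ and $\Pi'$ be admissible crowds with opposite labels, and put $\psi=(\Phi_\Pi-\Phi_{\Pi'})/2$. Its $d$th Taylor coefficient has absolute value at least $\pi^{-d}$. By Cauchy's estimate, its maximum modulus on the circle $|s|=\pi/(4B)$ is at least $(4B)^{-d}$.

The two-constants theorem [17, Section 4.3], applied to the strip slit along $J$, gives $\kappa>0$ with the following property. Every function holomorphic and bounded by $1$ on the strip is bounded on this circle by the $\kappa$th power of its maximum modulus on $J$. Since $d=O(\log(1/\varepsilon))$, there is a constant $K_1\ge1$ such that
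$$
\max_J|\Phi_\Pi-\Phi_{\Pi'}|\ge2(4B)^{-d/\kappa}\ge2\varepsilon^{K_1}. \tag{10}
$$

Put $\omega=\varepsilon^{K_1}/(4B)$. Select tasks within $\omega/4$ of the grid points of Lemma 3, directly if easiness is known and by that lemma otherwise. Offer each of these tasks alone to $\lceil\omega^{-3}\rceil$ workers. With probability tending to one, all sample means are within $\omega$ of their expectations.

Since $\Phi_\Pi$ is $(B/2)$-Lipschitz, the sample mean at the nearest grid point estimates it within $\varepsilon^{K_1}/2$ throughout $J$. Output the label of any admissible crowd whose curve is this close to the estimate. By (10), this label is correct. The number of workers used is polynomial in $1/\varepsilon$. ∎

### S.7 Proof of Theorem 4

Let the easiness values be $\sigma_1,\dots,\sigma_N$. They generate a free abelian group of rank $\nu$. Hence the set
$$
\Sigma=\Big\{\sum_ik_i\sigma_i:k_i\in\{0,\dots,\ell\}\Big\}\subset[0,N\ell]
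$$
has $d+1=O(\ell^\nu)$ elements.

For the lower bound, use the types of Section S.4, and put $Z(t)=\prod_i(e^{\sigma_it}+C-1)^\ell$. For every list and every label vector $x$, the function $Z(t)F_x(t)$ is an exponential sum with exponents in $\Sigma$. As in (7), Lemma 1(iii) gives weights $\tilde w_j$ such that
$$
F_x(R)=\sum_j\tilde w_jF_x(t_j),\qquad|\tilde w_j|\le e^{(R+1)N\ell}T_d(R)=e^{O(\ell^\nu)}.
$$
These weights do not depend on the list. Summing over $x$ shows that $\sum_j\tilde w_j=1$.

Replace $L_j(R)$ by $\tilde w_j$ in (8). If $\ell^\nu$ is at most a sufficiently small constant times $M$, each $\Pi_v$ is a probability measure. These $C$ crowds give the same law on every list, so $n^*=\infty$.

For the upper bound with $\nu\ge2$, choose $\nu$ rationally independent easiness values and take $\lfloor\ell/\nu\rfloor$ tasks at each. This list has at least $(\ell/\nu)^\nu$ distinct subset sums. For $\ell=\lceil2\nu M^{1/\nu}\rceil$ and small $\varepsilon$, this exceeds the $M+O(\ell)$ sums required by (4). Lemma 2 then gives $n^*<\infty$.

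For $\nu=1$, take $\ell$ tasks of a single easiness $s$, and use the statistic $\mathbf 1(E_S)-\mathbf 1(E_\emptyset)$. Put
$$
p_0=\{1+(C-1)e^{-s}\}^{-1}<p_1=\{1+(C-1)e^{-sR}\}^{-1}.
$$
An ordinary worker gives each label with probability at most $p_0$. An expert gives the true label with probability at least $p_1$, and gives any other label with probability smaller by a factor of at least $e^{sR}$. If $z_u=c$, the mean of the statistic is therefore at least $\varepsilon(1-e^{-sR})p_1^\ell-p_0^\ell$. If $z_u=c'$, it is at most the negative of this number. The number is positive for some $\ell=O(\log(1/\varepsilon))$, which gives $n^*<\infty$. ∎
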